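\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathbb U}

\begin{document}

\title{\bf Sorted Partitions for Divide-and-Conquer Bandwidth Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partitioned cross-validation splits $n$ observations at random into $p$ groups of size $m$ and averages the rescaled group bandwidths. We ask what happens if the data are instead sorted and dealt to the groups in rotation. The usual formula then oversmooths by a factor that depends only on the kernel. Once this is corrected, one run of ordinary cross-validation on one group has relative error $n^{-4/13}$, compared with $n^{-2/11}$ for an average over arbitrarily many random partitions. This rate is minimax among all selectors when the density has three derivatives. With four derivatives, a change of selection kernel gives the minimax rate $n^{-8/17}$. We also determine the minimax rate for selectors that see only one sorted group. With $s\ge3$ derivatives it is
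$n^{-1/2}+n^{-4(s-2)/(4s+1)}+m^{-2(s-2)/(s+1)}$.
For very smooth densities, little more than $n^{1/4}$ order statistics suffice to attain the information bound of the entire sample.
\end{abstract}

\section{Introduction}

The cross-validation (CV) bandwidth of a kernel density estimator has relative error of order $n^{-1/10}$ (Hall and Marron, 1987), and it is costly to compute for large $n$. Partitioned cross-validation (PCV), due to Marron (1987), addresses both problems. In the version of Bhattacharya and Hart (2016), the sample is split at random into $p$ groups, and the $p$ CV bandwidths are rescaled and averaged. They obtain the rate $n^{-1/6}$ for densities with three derivatives. They also point out that the result depends on an arbitrary ordering of the data. Their remedy is to average over many random orderings, which gives $n^{-2/11}$ with four derivatives. The closely related bagged bandwidth of Hall and Robinson (2009) has the same rate according to the expansions of Barreiro-Ures et al.\ (2021).

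There is another way to remove the dependence on the ordering, which is to sort the data. In this article we study the partition whose groups each consist of every $p$th order statistic. We have not found an earlier analysis of density cross-validation on such groups.

We obtain three results. First, PCV is inconsistent on a sorted partition: with the Gaussian kernel it selects a bandwidth that is too large by the factor $2^{3/10}$. Second, a corrected version is much more accurate than its random counterpart and needs no averaging. A single group attains the minimax rate of the full sample, both with three derivatives and, after a change of selection kernel, with four. Third, we find how much a sorted group can reveal about the optimal bandwidth, for every group size and every integer smoothness $s\ge3$. The lower bound also shows that no other fixed assignment of ranks to groups gives a better rate for most of its groups.

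Several earlier ideas are used or are close by. Zheng et al.\ (2013) use equally spaced order statistics to approximate a kernel estimate with a given bandwidth, and Zheng and Phillips (2015) tune a subsample estimate to match a given full-sample one. It is known in regression that dependence shifts the CV bandwidth by a constant factor (Chu and Marron, 1991). Marron's analysis of averaged CV curves gives the rate $n^{-1/4}$, as does the indirect CV of Savchuk et al.\ (2010), from which we take the use of a separate selection kernel. Wang and Lindsay (2015) use all the data to estimate the risk at a smaller, fictional sample size, and a sorted group turns out to do something similar. The rates $n^{-4/13}$ (Park and Marron, 1990) and $n^{-1/2}$ (Chiu, 1991; Hall et al., 1991) are familiar for selectors that use the whole sample. The whole-sample limits of accuracy go back to Bickel and Ritov (1988) and Fan and Marron (1992). What is new here is that cross-validation of one group reaches these limits with three or four derivatives, and the exact dependence of the attainable rate on the group size.

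\section{Methodology}
\subsection{Cross-validation on a sorted partition}

Let $X_1,\ldots,X_n$ be a random sample from a density $f$, with distribution function $F$ and empirical distribution function $F_n$. Write $R(g)=\int g^2$, $\theta_k=R(f^{(k)})$ and $g_b=b^{-1}g(\cdot/b)$. The kernel $K$ is a symmetric density in the Schwartz class with $K(0)>0$, variance 1 and fourth moment $\mu_4$. The target is a minimizer $h_{n,0}$ of the mean integrated squared error (MISE) of $n^{-1}\sum_iK_h(x-X_i)$.

Let $n=mp$. For $j=1,\ldots,p$, the $j$th {\it sorted group} is
$$Y_i=X_{(j+(i-1)p)},\qquad i=1,\ldots,m.$$
Its empirical distribution function $G$ satisfies
\begin{equation}\label{disc}
\sup_x|G(x)-F_n(x)|\le 1/m.
\end{equation}
The CV criterion of the group, computed with a selection kernel $L$, is
$$
CV(b)=\int\Big\{\frac1m\sum_iL_b(x-Y_i)\Big\}^2dx-\frac{2\lambda}{m^2}\sum_{i\ne k}L_b(Y_i-Y_k).
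$$
Here $\lambda=m/(m-1)$ gives the leave-one-out criterion and $\lambda=1$ gives the version of Scott and Terrell (1987). Ordinary CV has $L=K$. Let $\hat b_j$ minimize $CV$ over $I_m=[m^{-1/2},m^{-1/10}]$. PCV would divide $\hat b_j$ by $p^{1/5}$. We instead put
\begin{equation}\label{rho}
\hat h_j=\hat b_j/\rho,\qquad \rho^5=\frac{2(p-1)L(0)+R(L)}{R(K)}.
\end{equation}
If $\ell$ is the Fourier transform of $L$, define
$$v_L(t)=t\,\frac{d}{dt}\{1-\ell(t)\}^2,\qquad \nu=\frac1{2\pi}\int v_K^2 .$$

\medskip\noindent
{\bf Theorem 1.} {\it Suppose that $f$ has three square integrable derivatives and $E|X_1|^5<\infty$. Take $L=K$ and either value of $\lambda$.

(i) If $p/\log n\to\infty$ and $p\le n^{3/5}$, then $\max_j|\hat h_j/h_{n,0}-1|\to0$ in probability. Consequently the usual PCV formula satisfies
$$
\frac{p^{-1}\sum_jp^{-1/5}\hat b_j}{h_{n,0}}\ \xrightarrow{P}\ \Big\{\frac{2K(0)}{R(K)}\Big\}^{1/5}.
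$$

(ii) Let $m\sim cn^{10/13}$ with $c>0$, and put $\gamma=\{2K(0)/(c\theta_2)\}^{1/5}$. Then
$$
n^{4/13}\Big(\frac{\hat h_1}{h_{n,0}}-1\Big)\xrightarrow{\mathcal D}
N\Big(\frac{\mu_4\theta_3\gamma^2}{20\theta_2},\ \frac{2\nu R(f)}{25\theta_2^2\gamma^9}\Big),
$$
and $\max_j|\hat h_j-\hat h_1|/h_{n,0}=o_p(n^{-4/13})$.}

\medskip
The reason is that CV is calibrated for the noise in $m$ independent observations, whereas at the relevant scales a sorted group carries only the noise of $n$ observations. The mismatch produces a known bias, and the reduced noise produces the faster rate. The last assertion shows that averaging over groups adds nothing to first order, so $p-1$ of the $p$ CV computations can be skipped.

The proof uses sorting only through a bound $\sup|G-F_n|\le C/m$. Theorem 1 therefore also covers stratified random partitions with strata of $p$ consecutive order statistics, and subsamples of approximate quantiles of the same accuracy.

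\subsection{Uniform rates and a modified kernel}

For an integer $s\ge3$, let $\F_s$ be the class of densities that vanish outside $[0,1]$, have $s$ weak derivatives on the line, and satisfy $\|f^{(s)}\|_2\le B$. The constant $B$ is fixed and sufficiently large.

The bias in Theorem 1(ii) comes from the fourth moment of the selection kernel. It can be cancelled against the second order term of $h_{n,0}$, in the spirit of Jones et al.\ (1991). When $K$ is the standard normal density $\phi$, take
\begin{equation}\label{L}
L=\phi-\frac a8\,\phi^{(4)},\qquad a=1-\rho^{-2},
\end{equation}
with $\rho$ as in (\ref{rho}). For $p\ge2$, $\rho$ is a continuous function of $a\in[0,1]$ and exceeds 1, so a solution $a\in(0,1)$ exists. It does not depend on the data.

\medskip\noindent
{\bf Theorem 2.} {\it Let $m\to\infty$ and $p/\log n\to\infty$, and let $j=j_n$ be nonrandom.

(i) With $L=K$ and either value of $\lambda$, uniformly over $\F_3$,
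$$\hat h_j/h_{n,0}-1=O_p(m^{-2/5}+m^{9/10}n^{-1}).$$

(ii) With $K=\phi$, $L$ given by (\ref{L}) and $\lambda=1$, uniformly over $\F_4$,
$$\hat h_j/h_{n,0}-1=O_p(m^{-4/5}+m^{9/10}n^{-1}).$$}

The choices $p\asymp n^{3/13}$ and $p\asymp n^{7/17}$ give the rates $n^{-4/13}$ and $n^{-8/17}$, respectively.

\subsection{How small can a group be?}

We now allow any function of one sorted group. The best attainable rate will be
$$
r_{n,m}=n^{-1/2}+n^{-4(s-2)/(4s+1)}+m^{-2(s-2)/(s+1)}.
$$
To attain it we first build an approximation $H$ to $F_n$. If $s\le5$, take $H=G$. If $s\ge6$, we use the fact that $F_n$ is known at $0,Y_1,\ldots,Y_m,1$. Divide $[0,1]$ into the {\it inner blocks}
$$[Y_{1+is},Y_{1+(i+1)s}],\qquad 0\le i<\lfloor(m-1)/s\rfloor,$$
and the two remaining {\it end blocks}. On an inner block, $H$ is the polynomial of degree at most $s$ that interpolates $F_n$ at the $s+1$ group members in the block, truncated to lie between the values of $F_n$ at the endpoints. On an end block, $H$ interpolates $F_n$ linearly between the endpoints. Outside $[0,1]$, $H=F_n$.

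Fix a smooth, even, compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put $\varphi_H(t)=\int e^{itx}dH(x)$ and
$$
w=\max\{m^{-1/(s+1)},\,n^{-2/(4s+1)}\},\qquad
\check\theta_k=\frac1{2\pi}\int t^{2k}\chi(wt)\Big\{|\varphi_H(t)|^2-\frac1n\Big\}dt .
$$
We insert these estimates in the two-term formula of Hall et al.\ (1991):
\begin{equation}\label{check}
\check h=h_*\Big(1+\frac{\mu_4\check\theta_3}{20\check\theta_2}h_*^2\Big),\qquad h_*=\Big\{\frac{R(K)}{n\check\theta_2}\Big\}^{1/5}.
\end{equation}
If this does not define a positive number, set $\check h=n^{-1/5}$.

\medskip\noindent
{\bf Theorem 3.} {\it Let $s\ge3$ be an integer, let $m\to\infty$ with $p\ge1$ arbitrary, and fix one sorted group for each $n$.

(i) Uniformly over $\F_s$, $\ \check h/h_{n,0}-1=O_p(r_{n,m})$.

(ii) If $s\ge5$ and $m/n^{(s+1)/(4s-8)}\to\infty$, then for each $f\in\F_s$,
$$
n^{1/2}\Big(\frac{\check h}{h_{n,0}}-1\Big)\xrightarrow{\mathcal D}N\Big(0,\ \frac{4\Var f^{(4)}(X_1)}{25\,\theta_2^2}\Big).
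$$

(iii) There is a $c>0$ such that, for all large $n$, every function $\tilde h$ of the group satisfies
$$\sup_{f\in\F_s}P_f\big(|\tilde h/h_{n,0}-1|\ge c\,r_{n,m}\big)\ge1/4.$$
The same bound holds for at least half of the groups defined by any nonrandom partition of the ranks $1,\ldots,n$ into $p$ sets of size $m$.}

\medskip
Taking $p=1$ in (iii) shows that the rates $n^{-4/13}$ and $n^{-8/17}$ of Theorem 2 cannot be improved even with all the data. Over $\F_4$, cross-validation is moreover a rate-optimal use of the group for every $m=O(n^{10/17})$.

The variance in (ii) is the information bound of Fan and Marron (1992) for the entire sample. By (iii), the root-$n$ rate is lost when $m=o(n^{(s+1)/(4s-8)})$, so this exponent is sharp. It equals $1/2$ at $s=5$ and decreases to $1/4$ as $s$ grows. By comparison, a random group cannot give an error of smaller order than $m^{-1/2}$.

\section{Numerical illustration}

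Let $K=\phi$, for which $\nu=0.3817$ and ordinary CV has $\rho^5=1+2\sqrt2\,(p-1)$. When $f$ is normal, the second moment of the limit in Theorem 1(ii) is smallest at $c=2.45$. This gives the normal reference choice $p=0.41\,n^{3/13}$. Table 1 compares the resulting error with the formulas of Bhattacharya and Hart (2016), at the size of their Higgs boson data set. The entries are evaluations of leading asymptotic terms, not simulation results.

\begin{table}[h]
\centering
\begin{tabular}{l|c|cc}
\hline
&&\multicolumn{2}{c}{$n=11\times10^6$}\\
Method & Relative error & $p$ & Error\\ \hline
Ordinary CV & $0.34\,n^{-1/10}$ & 1 & 6.7\%\\
PCV, one random partition & $0.30\,n^{-1/6}$ & 82 & 2.0\%\\
PCV, all random partitions & $0.25\,n^{-2/11}$ & 16 & 1.3\%\\
One sorted group & $0.54\,n^{-4/13}$ & 17 & 0.4\%\\ \hline
\end{tabular}
\caption{\it Asymptotic root mean squared relative errors for a normal density, each at its optimal $p$.}
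\end{table}

\section{Concluding remarks}

The way the groups are formed has a first order effect on partitioned cross-validation. Making them as alike as possible invalidates the usual rescaling, but after correction one such group is more accurate than an average over all random partitions. The cost is one sort, or the computation of $m$ quantiles.

Our rates hold in probability, and the best choices of $p$ and $w$ depend on $s$. We have shown cross-validation itself to be rate-optimal only for $s=3$ and $4$; the efficient selector (\ref{check}) is of plug-in type. Adaptation to $s$ and the extension to low-discrepancy partitions of multivariate data are natural next questions.

\section{Appendix A}

Constants $C$ may change from line to line. When $f$ ranges over $\F_s$, all order symbols are uniform in $f$. In that class the derivatives of order less than $s$ are bounded by $B$. Let $\varphi$ and $\varphi_n$ be the characteristic functions of $F$ and $F_n$. We have $|\varphi|\ge1/2$ on a neighbourhood of 0 common to the class, so $\theta_2$ is bounded away from 0.

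\medskip\noindent
{\bf A quadratic statistic.} Call $v$ {\it admissible} if it is a real, even Schwartz function with $v(t)=O(t^4)$ at 0. Let $V$ be its inverse Fourier transform and, for $0<b\le1$, put $W(x)=b^{-5}V(x/b)$. Write $\langle A_1,A_2\rangle=\iint W(x-y)\,dA_1(x)\,dA_2(y)$, and define
\begin{align*}
\theta_v(b)&=\langle F,F\rangle=\frac1{2\pi b^4}\int v(bt)|\varphi(t)|^2dt,\\
\hat\theta_v(b)&=\langle H,H\rangle-\frac{W(0)}n=\frac1{2\pi b^4}\int v(bt)\Big\{|\varphi_H(t)|^2-\frac1n\Big\}dt.
\end{align*}
Here $H=G$, except in Theorem 3 with $s\ge6$. Let $D=H-F_n$, which has compact support, and let $g=W*f$. Expanding $H=F_n+D$ and applying Hoeffding's decomposition gives
\begin{equation}\label{dec}
\hat\theta_v(b)=(1-n^{-1})\{\theta_v(b)+T_n\}+Q_n+R_1+2R_2+2R_3,
\end{equation}
where
\begin{gather*}
T_n=2\int g\,d(F_n-F),\qquad
Q_n=\frac1{n^2}\sum_{i\ne k}\{W(X_i-X_k)-g(X_i)-g(X_k)+\theta_v(b)\},\\
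R_1=\langle D,D\rangle,\qquad R_2=-\int Dg',\qquad R_3=\langle D,F_n-F\rangle .
\end{gather*}
If $f$ has $s$ square integrable derivatives and $b$ is nonrandom, then
\begin{equation}\label{bds}
\begin{gathered}
T_n=O_p(n^{-1/2}b^{(s\wedge4)-4}),\qquad Q_n=O_p(n^{-1}b^{-9/2}),\qquad |R_1|\le Cb^{-6}\|D\|_2^2,\\
|R_2|\le Cb^{(s\wedge5)-5}\|D\|_2,\qquad |R_3|\le\|D\|_2\,O_p(n^{-1/2}b^{-11/2}).
\end{gathered}
\end{equation}
Indeed, $ET_n^2\le4n^{-1}\|f\|_\infty R(g)$ and $EQ_n^2\le2n^{-2}\|f\|_\infty R(W)$. The bounds on $R(g)$, $R(g')$ and $R_1$ follow from Parseval's identity, since $|v(t)|\le C|t|^q$ for $0\le q\le4$ and $t^2v(t)$ is bounded. Finally, $|R_3|\le\|D\|_2\|W'*d(F_n-F)\|_2$. The last norm has second moment at most $R(W')/n$ and does not depend on the group.

The three lemmas below are proved in Appendix B.

\begin{lemma}\label{loc}
Suppose $m\to\infty$, $p/\log n\to\infty$ and $\max_j\|G-F_n\|_2^2=o_p(m^{-3/2})$. Then for each Schwartz function $u$ and each admissible $v$, uniformly in $j$ and $b\in I_m$,
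$$
\int|u(bt)|\,|\varphi_G(t)-\varphi(t)|^2dt=o_p\Big(\frac1{mb}\Big),\qquad
\hat\theta_v(b)-\theta_v(b)=o_p\Big(1+\frac1{mb^5}\Big).
$$
\end{lemma}

\begin{lemma}\label{cross}
Let $f\in\F_3$ and let $H=G$ come from one sorted group. If $b\to0$ and $m^{-1}+n^{-1/2}=O(b^2)$, then $R_3=O_p(m^{-1}b^{-5}n^{-1/2})$.
\end{lemma}

\begin{lemma}\label{interp}
Let $s\ge6$, $f\in\F_s$ and $m\to\infty$. The interpolant of Section 2.3 satisfies $\sup|D|\le s/m$ and
$$\int|Df^{(5)}|\le Cm^{-2(s-2)/(s+1)}+o_p(n^{-1/2}).$$
\end{lemma}

\noindent
{\bf The target.} Each of our kernels $L$ has integral 1 and second moment 1. Hence $v_L(t)=t^4-\mu_4(L)t^6/4+O(t^8)$, where $\mu_4(L)$ is the fourth moment of $L$. It follows that
\begin{equation}\label{bias}
\theta_{v_L}(b)=\theta_2-\tfrac14\mu_4(L)\theta_3b^2+e(b).
\end{equation}
The remainder $e(b)$ is $O(b^2)$ on $\F_3$ and $O(b^4)$ on $\F_4$. For the fixed $f$ of Theorem 1 it is $o(b^2)$, by dominated convergence.

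With $\hat K$ the Fourier transform of $K$,
$$
MISE(h)=\frac1{2\pi}\int\{1-\hat K(ht)\}^2|\varphi|^2dt+\frac{R(K)}{nh}-\frac1{2\pi n}\int\hat K(ht)^2|\varphi|^2dt .
$$
The first term is the squared bias. It is at least a constant times $h^4\wedge1$, because $1-\hat K(t)$ is at least a constant times $t^2\wedge1$. As $MISE(n^{-1/5})=O(n^{-4/5})$, we get $h_{n,0}=O(n^{-1/5})$. The last term has derivative $O(h/n)$, so the first order condition gives
\begin{equation}\label{target}
\frac{R(K)}{nh_{n,0}^5}=\theta_{v_K}(h_{n,0})+O(n^{-3/5}).
\end{equation}

\medskip\noindent
{\bf Proof of Theorem 1.} The moment condition makes the sample range $o_p(n^{1/5})$. By (\ref{disc}),
\begin{equation}\label{range}
\max_j\|D\|_2=o_p(n^{1/10}/m).
\end{equation}
Since $m\ge n^{2/5}$, Lemma \ref{loc} applies. All remainders in this proof are uniform in $j$.

We keep $L$ general for later use and write $v=v_L$. For $\lambda=1$,
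$$
CV(b)=\frac1{2\pi}\int\big[\{1-\ell(bt)\}^2-1\big]|\varphi_G(t)|^2dt+\frac{2L(0)}{mb}.
$$
Integration by parts gives $(2\pi)^{-1}\int v=2L(0)-R(L)$. Hence
$$
b^{-3}CV'(b)=\Gamma(b):=\hat\theta_v(b)-\frac{\rho^5R(K)}{nb^5}.
$$
For $\lambda=m/(m-1)$ the criterion has the additional term
$$-\frac2{m-1}\Big\{\frac1{2\pi}\int\ell(bt)|\varphi_G(t)|^2dt-\frac{L(0)}{mb}\Big\}.$$
By $|t\ell'(t)|\le Ct^2$ and Lemma \ref{loc}, this adds $O_p(m^{-1}b^{-2}+m^{-2}b^{-5})$ to $b^{-3}CV'(b)$, uniformly on $I_m$.

Put $b_0=\rho h_{n,0}\asymp m^{-1/5}$. Lemma \ref{loc}, (\ref{bias}) and (\ref{target}) show that, for either $\lambda$ and uniformly on $I_m$,
$$b^{-3}CV'(b)=\theta_2\{1+o_p(1)\}-\theta_2(b_0/b)^5\{1+o_p(1)\}.$$
Thus $\hat b_j/b_0\to1$ in probability. This proves (i), because $\rho^5/p\to2K(0)/R(K)$.

With probability tending to 1 every $\hat b_j$ is an interior minimizer. Then $\Gamma(\hat b_j)$ is 0 if $\lambda=1$, and is $O_p(m^{-3/5})$ otherwise. The function $v_1=tv'-4v$ is admissible and $O(t^6)$, so $\theta_{v_1}(b)=O(b^2)$. By Lemma \ref{loc}, uniformly for $b$ between $b_0$ and $\hat b_j$,
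$$b\Gamma'(b)=\hat\theta_{v_1}(b)+\frac{5\rho^5R(K)}{nb^5}=5\theta_2+o_p(1).$$
The mean value theorem now gives
\begin{equation}\label{lin}
\frac{\hat h_j}{h_{n,0}}-1=-\frac{1+o_p(1)}{5\theta_2}\Big\{\hat\theta_v(b_0)-\frac{R(K)}{nh_{n,0}^5}-\Gamma(\hat b_j)\Big\}.
\end{equation}

In (ii) we have $b_0\sim\gamma n^{-2/13}$. By (\ref{bds}) and (\ref{range}), the terms $T_n,R_1,R_2,R_3$ are $O_p(n^{-q/130})$ with $q=45,54,47,42$, respectively. All are therefore $o_p(n^{-4/13})$. By (\ref{dec}), (\ref{bias}) and (\ref{target}), the braces in (\ref{lin}) equal
$$-\tfrac14\mu_4\theta_3b_0^2+Q_n+o_p(n^{-4/13}).$$
The first two terms are $O_p(n^{-4/13})$ and do not depend on $j$, which proves the last assertion of (ii).

It remains to find the limit law of $Q_n$. Let $\Pi(X_i,X_k)$ be $b_0^5$ times its summand, and put $\Pi^*(x,y)=E\,\Pi(X_1,x)\Pi(X_1,y)$. For a symmetric degenerate kernel $\Pi$, Theorem 1 of Hall (1984) states that $\sum_{i<k}\Pi(X_i,X_k)$ is asymptotically $N(0,n^2E\Pi^2/2)$, provided
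$$(E\Pi^{*2}+n^{-1}E\Pi^4)/(E\Pi^2)^2\to0.$$
Here the centring terms in $\Pi$ are $O(b_0)$, so $E\Pi^2\sim b_0\nu R(f)$ and $E\Pi^4=O(b_0)$. The operator on $L^2(F)$ with kernel $\Pi$ has norm at most $\sup_xE|\Pi(x,X_1)|=O(b_0)$, so $E\Pi^{*2}\le Cb_0^2E\Pi^2=O(b_0^3)$. The condition holds, and $Q_n$ is asymptotically normal with mean 0 and variance $2\nu R(f)/(n^2b_0^9)$. Substitution in (\ref{lin}) finishes the proof.

\medskip\noindent
{\bf Proof of Theorem 2.} Now $\|D\|_2\le1/m$, so Lemma \ref{loc} applies and (\ref{lin}) holds as before. For the kernel (\ref{L}), $v_L$ is a quadratic polynomial in $a$ with admissible coefficients, so all bounds are uniform in $a\in[0,1]$. In both parts $Q_n=O_p(m^{9/10}/n)$.

In (i), (\ref{bias}) and (\ref{target}) give $\theta_v(b_0)-R(K)/(nh_{n,0}^5)=O(m^{-2/5})$. The terms $R_1$, $R_2$ and $\Gamma(\hat b_j)$ are $O_p(m^{-3/5})$. The terms $T_n$ and $R_3$ are $O_p(m^{1/5}n^{-1/2})$. This is smaller than $m^{1/4}n^{-1/2}$, the geometric mean of the two terms in the asserted bound.

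In (ii), $\mu_4(L)=3(1-a)=3\rho^{-2}$, and so $\mu_4(L)b_0^2=\mu_4h_{n,0}^2$. The second order terms in (\ref{bias}) cancel, leaving
$$\theta_v(b_0)-R(K)/(nh_{n,0}^5)=O(m^{-4/5}+n^{-3/5}).$$
By (\ref{bds}), $R_1$ and $R_2$ are $O(m^{-4/5})$ and $T_n=O_p(n^{-1/2})$. By Lemma \ref{cross}, $R_3=O_p(n^{-1/2})$. The geometric mean of the two asserted terms is $m^{1/20}n^{-1/2}$, and the result follows.

\medskip\noindent
{\bf Proof of Theorem 3.} Write $r=r_{n,m}$. The definition of $w$ gives
\begin{equation}\label{w}
r\asymp n^{-1/2}+w^{2s-4},\qquad m^{-1}\le w^{s+1},\qquad n^{-1/2}\le w^{s+1/4},\qquad n^{-2/5}=o(w^2).
\end{equation}
By (\ref{bias}) and (\ref{target}), with $h_A=\{R(K)/(n\theta_2)\}^{1/5}$,
\begin{equation}\label{two}
h_{n,0}=h_A\Big\{1+\frac{\mu_4\theta_3}{20\theta_2}h_A^2+o(r)\Big\}.
\end{equation}
Indeed, the remainder is $O(n^{-2/5})$ if $s=3$ and $O(n^{-3/5})$ if $s\ge4$.

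\smallskip
{\it Parts (i) and (ii).} For $k=2,3$ we have $w^{2k-4}\check\theta_k=\hat\theta_v(w)$ with $v=t^{2k}\chi$, and
$$|\theta_v(w)-w^{2k-4}\theta_k|\le B^2w^{2s-4}.$$
Apply (\ref{bds}) and (\ref{w}) with $\|D\|_2\le s/m$. They give $T_n=O_p(r)$, and they show that $Q_n$ and $R_1$ are $O_p(w^{2s-4})$. If $s\ge5$ they also give $R_3=O_p(w^{s-9/2}n^{-1/2})=o_p(n^{-1/2})$. If $s\le4$, Lemma \ref{cross} gives $R_3=O_p(w^{s-4}n^{-1/2})=O_p(w^{2s-4})$.

For $s\le5$, (\ref{bds}) gives $R_2=O(w^{2s-4})$. Suppose $s\ge6$. When $k=2$ we have $\|g'-f^{(5)}\|_2\le Bw^{s-5}$, so Lemma \ref{interp} gives $R_2=O(w^{2s-4})+o_p(n^{-1/2})$. When $k=3$ we have $\|g'\|_2\le C(w^2+w^{s-5})$, so $R_2=O(w^2/m+w^{2s-4})$.

Collecting terms, and using $n^{-2/5}m^{-1}\le n^{-4/5}+m^{-2}=o(r)$, we obtain
\begin{align*}
\check\theta_2-\theta_2&=T_n+O_p(w^{2s-4})+o_p(n^{-1/2}),\\
n^{-2/5}(\check\theta_3-\theta_3)&=O_p(n^{-2/5}w^{-2}r+n^{-2/5}m^{-1})=o_p(r).
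\end{align*}
Comparing (\ref{check}) with (\ref{two}) now gives
$$\check h/h_{n,0}-1=-(\check\theta_2-\theta_2)/(5\theta_2)+o_p(r),$$
which proves (i). In (ii), $w^{2s-4}=o(n^{-1/2})$, and for $k=2$ we have $g\to f^{(4)}$ in $L^2(F)$. Hence $n^{1/2}T_n$ is asymptotically $N(0,4\Var f^{(4)}(X_1))$, as required.

\smallskip
{\it Part (iii).} We construct $f_1\in\F_s$ and a finite set of alternatives $f_2\in\F_s$ such that, for some $c'>0$,
\begin{equation}\label{sep}
|\theta_2(f_2)-\theta_2(f_1)|\ge c'r,\qquad|\theta_3(f_2)-\theta_3(f_1)|\le Crw^{-2}.
\end{equation}
We also arrange that the law of the group under $f_1$ is within $1/2$, in total variation, of its average law under the alternatives. By (\ref{w}), (\ref{two}) and (\ref{sep}), the optimal bandwidths then differ by a relative amount at least a constant times $r$. For small $c$, a selector violating (iii) would give a test whose two error probabilities sum to less than $1/2$, which is impossible.

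Fix a smooth density $f_0$ that is supported in $[1/2,1]$ and equals a constant $c_0>0$ on an interval $J_0$. We assume $B\ge2\|f_0^{(s)}\|_2$. Cut $J_0$ into $N=\lceil8/w\rceil$ cells of common length $d\asymp w$, with left endpoints $x_k$. Take a nonzero smooth function $u$ supported in $(0,1)$ with $\int u=0$, and put
$$u_k(x)=\epsilon w^su\{(x-x_k)/d\},$$
where $\epsilon$ is a small constant. Adding of order $N$ disjoint bumps of this shape, with any signs, where a density is constant increases $R(f^{(i)})$ by an amount of exact order $\epsilon^2w^{2s-2i}$, for $1\le i\le s$. This gives (\ref{sep}) and the norm bound in the second and third cases below. For each $n$ we use the case that corresponds to the largest term of $r$.

\smallskip
{\it First term.} Take $f_1=f_0$ and $f_2=f_0[1+\epsilon n^{-1/2}\{f_0^{(4)}-\theta_2(f_0)\}]$. Then $\theta_3$ changes by $O(n^{-1/2})$, and $\theta_2$ changes by $2\epsilon n^{-1/2}\Var_{f_0}f_0^{(4)}(X_1)+O(n^{-1})$. The variance is positive, because $f_0^{(4)}(X_1)$ has mean $\theta_2(f_0)>0$ and $f_0^{(4)}$ tends to 0 at the edge of the support. The chi-squared divergence between the laws of the full sample is at most $\exp(C\epsilon^2)-1$, which suffices for small $\epsilon$.

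\smallskip
{\it Second term.} Here $w=n^{-2/(4s+1)}$, and we use the random-sign construction of Bickel and Ritov (1988). Take $f_1=f_0$ and $f_2=f_0+\sum_k\sigma_ku_k$ with independent uniform signs $\sigma_k$. Let $\sigma'$ be an independent copy of $\sigma$, and put $\alpha=R(u_1)/c_0\asymp\epsilon^2w^{2s+1}$. One plus the chi-squared divergence of the mixture from the null law is
$$E\Big(1+\alpha\sum_k\sigma_k\sigma_k'\Big)^n\le\{\cosh(n\alpha)\}^N\le\exp(Nn^2\alpha^2/2)\le\exp(C\epsilon^4).$$

\smallskip
{\it Third term.} Here $w=m^{-1/(s+1)}$. We hide the bumps in a thin tail, between the members of the group. Put $\tau=w^s$, so that $m\tau=1/w$, and let
$$f_1(x)=(1-\tau)f_0(x)+\tau f_0(x+1/2).$$
Let $S$ be the set of ranks in the group. We need only that
\begin{equation}\label{sparse}
\#\{i\in S:\ i\le\tau n\}\le2/w.
\end{equation}
For a sorted group the count is at most $m\tau+1$, so (\ref{sparse}) holds. For any partition of the ranks the counts average at most $m\tau$, so (\ref{sparse}) holds for at least half of the groups.

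Shift the $N$ cells by $-1/2$. The distribution function of $f_1$ maps them onto consecutive subintervals of $[0,\tau]$, each of length $\tau c_0d\asymp1/m$. Call a cell {\it free} if it is neither first nor last, and no level $i/n$ with $i\in S$ lies in its image or in the image of a neighbour. By (\ref{sparse}), at least $N-6/w-2\ge1/w$ cells are free for large $n$. Let $f_2$ be $f_1$ plus the bumps $u_k(\cdot+1/2)$ on the free cells. It is a density when $\epsilon\|u\|_\infty<c_0$.

Each bump integrates to 0, so the quantile functions of $f_1$ and $f_2$ agree outside the images of the free cells. Generate both samples from the same uniform order statistics $\xi_{(i)}$, with empirical distribution function $\U_n$. The two groups are identical unless some $\xi_{(i)}$ with $i\in S$ falls in the image of a free cell. In that event $\sup_{t\le\tau}|\U_n(t)-t|\ge\tau c_0d$. Doob's inequality for the martingale $\{\U_n(t)-t\}/(1-t)$ gives
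\begin{equation}\label{doob}
E\sup_{t\le\tau}\{\U_n(t)-t\}^2\le8\tau/n,\qquad \tau\le1/2.
\end{equation}
By (\ref{w}), the groups therefore differ with probability at most $Cm^2\tau/n\le Cw^{s-3/2}$. This tends to 0, and the proof is complete.

\section{Appendix B}

{\bf Proof of Lemma \ref{loc}.} Since $t^2u(t)$ is bounded, Parseval's identity gives
$$mb\int|u(bt)|\,|\varphi_G-\varphi_n|^2dt\le Cmb^{-1}\|D\|_2^2\le Cm^{3/2}\|D\|_2^2=o_p(1).$$
For $b\in I_m$ we have $b|u(bt)|\le C\min(1,|t|^{-1},m^{1/2}t^{-2})$, and this bound has integral $O(\log m)$. Also $E|\varphi_n-\varphi|^2\le1/n$. Therefore
$$E\sup_{b\in I_m}mb\int|u(bt)|\,|\varphi_n-\varphi|^2dt\le Cp^{-1}\log m\to0.$$
This proves the first claim. For the second, use
$$\big||\varphi_G|^2-|\varphi|^2\big|\le2|\varphi||\varphi_G-\varphi|+|\varphi_G-\varphi|^2$$
and $\int|v(bt)||\varphi|^2dt\le Cb^4$. The Cauchy--Schwarz inequality then bounds $|\hat\theta_v(b)-\theta_v(b)|$ by
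$$o_p\{(mb^5)^{-1/2}\}+o_p\{(mb^5)^{-1}\}+C(nb^5)^{-1},$$
which is of the stated order.

\medskip\noindent
{\bf Proof of Lemma \ref{cross}.} On $[X_{(i)},X_{(i+1)})$, $i=0,\ldots,n$, the function $mD$ equals $1\{q\ge j\}-q/p$, where $q$ is the remainder of $i$ modulo $p$. Here $X_{(0)}=-\infty$ and $X_{(n+1)}=\infty$. Subtract the mean over a period, and call the resulting function $\psi$ and its values $\psi_i$. Then $|\psi_i|\le2$, and the partial sums of the $\psi_i$ are at most $2p$ in absolute value.

Let $\Psi(x)=\int_{-\infty}^x\psi f$. The spacings of the $F(X_{(i)})$ may be represented as $E_i/\sum_{k=0}^nE_k$, with independent standard exponential variables $E_i$. Hence
$$
\sup|\Psi|\le\Big(\sum_kE_k\Big)^{-1}\Big\{2p+\max_l\Big|\sum_{i\le l}\psi_i(E_i-1)\Big|+2\max_iE_i\Big\}.
$$
By Kolmogorov's inequality this is $O_p(m^{-1}+n^{-1/2})=O_p(b^2)$. Since $f$ is Lipschitz, any Schwartz function $A$ satisfies
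\begin{equation}\label{small}
f\cdot(A_b*\psi)=A_b*(f\psi)+O(b)=(A_b)'*\Psi+O(b)=O_p(b),
\end{equation}
uniformly on the line.

Put $S_1=(V')_b*\psi$ and $S_2=bS_1'=(V'')_b*\psi$. Both are bounded. As $\int V'=0$, the constant subtracted from $mD$ has no effect, and
$$R_3=m^{-1}b^{-5}\int S_1\,d(F_n-F).$$
Cover $[0,1]$ by $\lceil1/b\rceil$ disjoint intervals $I$ of length $b$, and discard those with $F(I)=0$. Let $Z_I$ be the oscillation of $F_n-F$ on $I$. Integration by parts gives
$$\Big|\int_IS_1\,d(F_n-F)\Big|\le Z_I\Big(\sup_I|S_1|+\sup_I|S_2|\Big).$$
For every $x\in I$ we have $F(I)\le b\{f(x)+Cb\}$. By (\ref{small}) and the boundedness of $S_k$, it follows that $\max_IF(I)\sup_IS_k^2=O_p(b^2)$ for $k=1,2$. Thus
$$\Big|\int S_1\,d(F_n-F)\Big|\le O_p(b)\sum_IZ_IF(I)^{-1/2}.$$
The uniform empirical process has stationary increments, so by (\ref{doob}) each summand has mean at most $Cn^{-1/2}$. The right side is therefore $O_p(n^{-1/2})$.

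\medskip\noindent
{\bf Proof of Lemma \ref{interp}.} On each block, $F_n$ increases by at most $s/m$ and $H$ stays between the endpoint values of $F_n$. Hence $|D|\le s/m$.

Let $\delta$ be the largest oscillation of $F_n-F$ over a block. Every block $J$ has $F(J)\le s/m+2\sup|F_n-F|=o_p(1)$. The asymptotic equicontinuity of the uniform empirical process gives $\delta=o_p(n^{-1/2})$. With $z=m^{-1/(s+1)}$, it suffices to prove the deterministic inequality
\begin{equation}\label{goal}
\int|Df^{(5)}|\le C(\delta+z^{2s-4}).
\end{equation}
If $\delta>1/(2m)$, then $|D|\le2s\delta$ and (\ref{goal}) is immediate. Assume $\delta\le1/(2m)$. Each block then has $F(J)\le(s+1)/m$, and each gap $[Y_i,Y_{i+1}]$ has $F$-measure at least $1/(2m)$.

For an interval $I$ of length $|I|$, put $a_I=\|f^{(s)}\|_{L^2(I)}$ and $e_I=|I|^{s+1/2}a_I$. Taylor's formula and the equivalence of norms on polynomials of degree less than $s$ give
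\begin{equation}\label{GN}
\sup_I|f^{(i)}|\le C|I|^{-i-1}\{F(I)+e_I\},\qquad0\le i<s.
\end{equation}
We claim that on every block
\begin{equation}\label{claim}
\sup_J|D|\le C\{\delta+\min(m^{-1},e_J)\}.
\end{equation}
This is clear if $e_J\ge1/m$, so suppose $e_J<1/m$. On an end block, $f$ and its first $s-1$ derivatives vanish at one endpoint. Hence $F(J)\le Ce_J$, and $|D|\le F(J)+\delta$ gives the claim. On an inner block, (\ref{GN}) gives $\sup_Jf\le C/(m|J|)$. Each gap in $J$ then has length at least $|J|/(2C)$, so interpolation at the $s+1$ nodes is an operator of bounded supremum norm. By Taylor's formula for $F$, the function $F_n$ is within $\delta+Ce_J$ of a polynomial of degree $s$ on $J$. The interpolation error is thus at most $C(\delta+e_J)$, and truncation cannot increase it. This proves (\ref{claim}).

The term $\delta$ in (\ref{claim}) contributes at most $C\delta$ to the integral in (\ref{goal}). It remains to sum
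$$t_J=\min(m^{-1},e_J)\int_J|f^{(5)}|$$
over the blocks. If $|J|\le z$, then (\ref{GN}) and the inequality $\min(x,y)(x+y)\le2xy$ give
$$t_J\le Cm^{-1}|J|^{-5}e_J\le Cm^{-1}z^{s-5}|J|^{1/2}a_J .$$
If $|J|>z$, cut $J$ into pieces of length between $z/2$ and $z$. Applying (\ref{GN}) to each piece, and then the Cauchy--Schwarz inequality, gives
$$t_J\le Cm^{-2}z^{-5}+Cm^{-1}z^{s-5}|J|^{1/2}a_J .$$
There are at most $1/z$ blocks of the second kind, and $\sum_J|J|^{1/2}a_J\le B$. Therefore
$$\sum_Jt_J\le C(m^{-2}z^{-6}+m^{-1}z^{s-5})=2Cz^{2s-4},$$
which proves (\ref{goal}).

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barreiro-Ures, D., R. Cao, M. Francisco-Fern\'andez, and J. D. Hart (2021). Bagging cross-validated bandwidths with application to big data. {\it Biometrika 108}, 981--988.
\item Bhattacharya, A. and J. D. Hart (2016). Partitioned cross-validation for divide-and-conquer density estimation. arXiv:1609.00065.
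\item Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\it Sankhy\=a A 50}, 381--393.
\item Chiu, S.-T. (1991). Bandwidth selection for kernel density estimation. {\it Ann. Statist. 19}, 1883--1905.
\item Chu, C.-K. and J. S. Marron (1991). Comparison of two bandwidth selectors with dependent errors. {\it Ann. Statist. 19}, 1906--1918.
\item Fan, J. and J. S. Marron (1992). Best possible constant for bandwidth selection. {\it Ann. Statist. 20}, 2057--2070.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\it J. Multivariate Anal. 14}, 1--16.
\item Hall, P. and J. S. Marron (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. {\it Probab. Theory Related Fields 74}, 567--581.
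\item Hall, P. and A. P. Robinson (2009). Reducing variability of crossvalidation for smoothing-parameter choice. {\it Biometrika 96}, 175--186.
\item Hall, P., S. J. Sheather, M. C. Jones, and J. S. Marron (1991). On optimal data-based bandwidth selection in kernel density estimation. {\it Biometrika 78}, 263--269.
\item Jones, M. C., J. S. Marron, and B. U. Park (1991). A simple root $n$ bandwidth selector. {\it Ann. Statist. 19}, 1919--1932.
\item Marron, J. S. (1987). Partitioned cross-validation. {\it Econometric Reviews 6}, 271--283.
\item Park, B. U. and J. S. Marron (1990). Comparison of data-driven bandwidth selectors. {\it J. Amer. Statist. Assoc. 85}, 66--72.
\item Savchuk, O. Y., J. D. Hart, and S. J. Sheather (2010). Indirect cross-validation for density estimation. {\it J. Amer. Statist. Assoc. 105}, 415--423.
\item Scott, D. W. and G. R. Terrell (1987). Biased and unbiased cross-validation in density estimation. {\it J. Amer. Statist. Assoc. 82}, 1131--1146.
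\item Wang, Q. and B. G. Lindsay (2015). Improving cross-validated bandwidth selection using subsampling-extrapolation techniques. {\it Comput. Statist. Data Anal. 89}, 51--71.
\item Zheng, Y., J. Jestes, J. M. Phillips, and F. Li (2013). Quality and efficiency in kernel density estimates for large data. In {\it Proc. ACM SIGMOD}.
\item Zheng, Y. and J. M. Phillips (2015). $L_\infty$ error and bandwidth selection for kernel density estimates of large data. In {\it Proc. ACM SIGKDD}.
\end{list}

\end{document}
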